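# THE ITERATION EXPONENT OF THE PREDICTOR-CORRECTOR ALGORITHM FOR BOX-CONSTRAINED QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the predictor-corrector algorithm of Guo and Wu [1], the Hessian $Q$ enters the analysis only through a term that increases the duality gap. We show that this term also lowers the exponent in the iteration bound. Consider strictly convex quadratic programs in $n$ variables with lower and upper bounds as the only constraints, and suppose that some diagonal scaling of $Q$ has condition number at most $\kappa$. From a start near the central path, the worst-case number of iterations needed to divide the gap by four is, up to absolute constant factors, $n^{1/2-\Theta(1/\sqrt\kappa)}$. Thus the order $\sqrt n$ is attained if and only if $\kappa=\Omega(\log^2n)$. The exponent is at least $1/3$ for every fixed $\kappa>1$, and it tends to $1/3$ as $\kappa$ decreases to $1$.

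## 1. Introduction

Guo and Wu [1] carried the predictor-corrector method of Mizuno, Todd and Ye [2] over to convex quadratic programming with upper bounds, and obtained an $O(\sqrt nL)$ iteration bound. The new feature of the quadratic case is the term $d_x^TQd_x\ge0$, which a Newton step adds to the duality gap. Their corrector is designed to compensate for it. In this paper we ask whether the term can also help. If $Q$ is well conditioned, the term controls the change of every variable. Does it then limit how often a variable can move between its bounds, and how many iterations the algorithm needs?

For linear programming the factor $\sqrt n$ is nearly attained [3], although smaller exponents hold for special classes [4]. For quadratic programming with nonnegativity constraints, Vladu [5] obtained $\tilde O(n^{1/3})$ iterations when $Q$ is an M-matrix. For box constraints, Wu et al. [6] prove the usual bound and observe much smaller counts in practice. We know of no earlier worst-case exponent below $1/2$ for this method that assumes only a bound on the condition number.

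We treat problems without equality constraints, with the parameters $\alpha=\tau=1/4$ suggested in [1]. If a diagonal scaling of $Q$ has condition number at most $\kappa$, the unmodified algorithm reduces the gap by a factor $\varepsilon$ in
$$O\big(n^{1/2-a/\sqrt\kappa}\ln(2/\varepsilon)\big)$$
iterations. Here $a>0$ and the implied constant are absolute. Conversely, on some such problems a single variable crosses the middle half of its range $\lfloor n^{1/2-3/(2\sqrt\kappa)}/120\rfloor$ times while the gap falls by a factor four, and the algorithm must follow it. These are results about the algorithm and its central path. Gradient projection methods already solve well-conditioned box-constrained problems at a rate independent of $n$.

Several ideas are borrowed. Counting iterations by an integral along the path goes back to [4, 7], and the parameter $\sqrt\mu$ is used in [8]. Our main estimate follows the hole-filling argument of elliptic regularity theory [9]. It was suggested by the fact that $f\mapsto|f|$ is bounded on the Sobolev space $H^s$ for $1<s<3/2$ [10]. The examples combine Minty's parametrization [11], repeated folding as in [12], and repeated constraints as in [3].

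Section 2 recalls the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 explains why equality constraints must be excluded.

## 2. The Algorithm

Let $Q\in R^{n\times n}$ be symmetric positive definite, and let $c,d\in R^n$ with $d>0$. The problem is
$$(\mathrm{QP})\qquad \min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad x+z=d,\quad x\ge0,\quad z\ge0 .$$
For $\kappa\ge1$ put $K=\sqrt\kappa$. We call (QP) *$\kappa$-conditioned* if the eigenvalues of $DQD$ lie in $[1/K,K]$ for some positive diagonal matrix $D$. This holds whenever $Q$ itself has condition number at most $\kappa$. Nothing more is assumed about $c$ and $d$.

Products, quotients and functions of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes a positive absolute constant that may change from line to line.

Write $\hat x=(x,z)$ and $\hat s=(s,w)$, where $s,w$ are the dual variables, and set
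$$F^0=\{(\hat x,\hat s)>0:\ x+z=d,\ s-w=Qx+c\},\qquad \mu=\frac{\hat x^T\hat s}{2n},$$
$$N(\alpha)=\{(\hat x,\hat s)\in F^0:\ \|\hat x\hat s-\mu e\|\le\tfrac\alpha2\mu\}.$$
A direction $\hat d_x=(d_x,d_z)$, $\hat d_s=(d_s,d_w)$ is *feasible* if $d_z=-d_x$ and $d_s-d_w=Qd_x$. Every feasible direction satisfies
$$\hat d_x^T\hat d_s=d_x^TQd_x\ge0. \tag{1}$$

**Algorithm** ([1], with $\alpha=\tau=1/4$)

*Initialization.* Choose a point of $N(1/4)$, and denote its value of $\mu$ by $\mu^0$.

*Predictor step.* Compute the feasible direction with $\hat s\hat d_x+\hat x\hat d_s=-\hat x\hat s$. Take the largest step $\theta$ that ends in $N(1/2)$.

*Corrector step.* At the new point put $\bar\mu=(1-1/(4\sqrt{2n}))\mu$. Take a full step along the feasible direction with $\hat s\hat d_x+\hat x\hat d_s=\bar\mu e-\hat x\hat s$.

An iteration consists of both steps. By [1, Lemma 3.4], the corrector returns to $N(1/4)$ and decreases $\mu$. If every $\theta\in[0,1)$ is admissible in a predictor step, the algorithm takes $\theta=1$ and stops at the optimum.

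We parametrize the central path by $t=\sqrt\mu$. Thus $(\hat x(t),\hat s(t))$ is the unique point of $F^0$ with $\hat x\hat s=t^2e$. It is smooth in $t$, and a dot denotes $d/dt$. For an interval $J$ of values of $t$, define the length
$$\Lambda(J)=\int_J\Big\|\frac{d}{dt}\big(\ln\hat x(t),\ln\hat s(t)\big)\Big\|_4\,dt. \tag{2}$$
We say that $x_i$ makes $r$ *crossings* on $J$ if, at $r+1$ increasing points of $J$, the ratio $x_i(t)/d_i$ lies alternately below $1/4$ and above $3/4$, starting on either side.

## 3. Convergence Results

The first two lemmas reduce the iteration count to the length (2). They are of a standard type.

**Lemma 3.1.** *The segments joining consecutive iterates lie in $N(1/2)$, apart from a final optimal point. Every point of $N(1/2)$ satisfies, with $t=\sqrt\mu$,*
$$\|e-\hat x(t)/\hat x\|\le\tfrac13,\qquad \|e-\hat s(t)/\hat s\|\le\tfrac13. \tag{3}$$

*Proof.* Let $\bar u$ be the mean of the components of $u\in R^{2n}$. The set $\mathcal C=\{u:\|u-\bar ue\|\le\bar u/4\}$ is a closed convex cone whose nonzero elements are positive. By continuity, a segment starting in $F^0$ stays positive as long as its complementarity products stay in $\mathcal C\setminus\{0\}$.

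In a predictor step, $\hat s+\theta\hat d_s=\hat s\,((1-\theta)e-\theta\hat d_x/\hat x)$. Some component of $\hat d_x=(d_x,-d_x)$ is nonnegative, so an admissible $\theta$ is less than $1$. For $0\le\theta<1$ the products are
$$(1-\theta)\Big(\hat x\hat s+\frac{\theta^2}{1-\theta}\hat d_x\hat d_s\Big).$$
Their mean is positive by (1), and $\theta^2/(1-\theta)$ is increasing. Hence the admissible $\theta\ge0$ form an interval. If this interval is $[0,1)$, the products at $\theta=1$ lie in $\mathcal C$ and have a zero component, so they all vanish.

Along a corrector step ending at $(\hat x^+,\hat s^+)$, the products are
$$(1-\theta)\hat x\hat s+\theta(1-\theta)\bar\mu e+\theta^2\hat x^+\hat s^+\in\mathcal C\setminus\{0\}.$$

To prove (3), put $u=\hat x\hat s/\mu$, $r=\hat x/\hat x(t)$ and $\xi=\|e-e/r\|$. Applying (1) to the difference of the two points gives $\sum_j(r_j-1)(u_j/r_j-1)\ge0$. Since $r_j\ge1/(1+\xi)$,
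$$\frac{\xi^2}{1+\xi}\le\sum_jr_j(1-1/r_j)^2\le\sum_j(u_j-1)(1-1/r_j)\le\frac\xi4 .$$
Thus $\xi\le1/3$. The argument for $\hat s$ is the same. ∎

**Lemma 3.2.** *If a predictor step reduces $\mu$ to $\mu^+>0$, then $\Lambda([\sqrt{\mu^+},\sqrt\mu\,])\ge1/C$.*

*Proof.* For the predictor direction at any point of $F^0$, put
$$u=-\hat d_x/\hat x,\qquad u'=-\hat d_s/\hat s,\qquad \omega=\|(u,u')\|_4 .$$
Then $u+u'=e$, so $\omega\ge1/2$ and $u_ju_j'\le1/4$. On the central path the predictor direction is $-t/2$ times the velocity. Hence $\Lambda$ is the integral of $\omega$ along the path with respect to $\ln\mu$.

At the current iterate, a step $\theta$ gives the products $(1-\theta)\hat x\hat s+\theta^2\hat x\hat s\,uu'$. Their mean lies between $(1-\theta)\mu$ and $(1-\theta/2)^2\mu$. Their deviation from the mean has norm at most
$$\tfrac18(1-\theta)\mu+\tfrac98\theta^2\omega^2\mu,$$
which is at most $(1-\theta)\mu/4$ for $\theta\le1/(5\omega)$. The step actually taken therefore satisfies
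$$\ln(\mu/\mu^+)\ge\theta\ge1/(5\omega). \tag{4}$$

We may assume that the length in the statement is at most $1$. Take any point of this piece of the path, and mark its quantities by a tilde. By (3),
$$\|(\ln(\tilde x/\hat x),\ \ln(\tilde s/\hat s))\|_4\le2. \tag{5}$$
The direction $(f,g)=(\hat d_x-\tilde d_x,\ \hat d_s-\tilde d_s)$ is feasible, and
$$f/\hat x+g/\hat s=\tilde u\,(\tilde x/\hat x-e)+\tilde u'\,(\tilde s/\hat s-e).$$
By (5) and Hölder's inequality, the right side has Euclidean norm at most $C\tilde\omega$. Multiply the equation by $\sqrt{\hat x\hat s}$ and take squared norms. Since $f^Tg\ge0$ and $\frac78\mu e\le\hat x\hat s\le\frac98\mu e$, we get $\|(f/\hat x,g/\hat s)\|\le C\tilde\omega$. Together with (5), this gives $\omega\le C\tilde\omega$. The length is thus at least $\omega\ln(\mu/\mu^+)/C$, and (4) finishes the proof. ∎

We now estimate $\Lambda([t_0,2t_0])$. A positive diagonal scaling of the variables replaces $Q$ by $DQD$ and preserves $t$ and $\Lambda$. Multiplying $c$ and $d$ by one positive number multiplies $\hat x,\hat s,t$ by that number and preserves $Q$ and the lengths. So we may assume that
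$$\text{the eigenvalues of }Q\text{ lie in }[1/K,K],\qquad t\in[1,2].$$

Define $v(t)\in R^{2n}$ by $\hat x(t)=t\exp(v)$ and $\hat s(t)=t\exp(-v)$. For $J=[t_1,t_2]\subset[1,2]$, let $|J|=t_2-t_1$, let $\Delta_J$ denote the increment over $J$, and put
$$\varphi(r)=2\cosh r-2-r^2,\qquad \Phi(J)=\frac{t_1t_2}{|J|}\sum_{j=1}^{2n}\varphi(\Delta_Jv_j).$$
Let $\mathcal D_k$ be the partition of $[1,2]$ into $2^k$ equal intervals, and let $\Phi_k=\sum_{J\in\mathcal D_k}\Phi(J)$. The next lemma uses the equality in (1), and not just the sign.

**Lemma 3.3.** *For every such interval $J$,*
$$\Phi(J)=\min_{\xi\in R^n}\int_J(\dot x-\xi)^TQ(\dot x-\xi)\,dt+\min_{\zeta\in R^{2n}}\int_J\|t\dot v-\zeta/t\|^2dt. \tag{6}$$
*Consequently $2n\ge\Phi_0\ge\Phi_1\ge\cdots$, and for every $k\ge0$,*
$$\Lambda([1,2])\le C\big(n^{1/4}+2^k+2^{-k}\Phi_k\big). \tag{7}$$

*Proof.* Write $\Delta=\Delta_J$. Applying (1) to the velocity and to the increment of the path gives
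$$\dot x^TQ\dot x+t^2\|\dot v\|^2=2n, \tag{8}$$
$$\Delta x^TQ\Delta x=2n|J|^2-t_1t_2\sum_j(2\cosh\Delta v_j-2). \tag{9}$$
The minima in (6) are attained at $\xi=\Delta x/|J|$ and $\zeta=t_1t_2\Delta v/|J|$. Their sum is
$$\int_J\big(\dot x^TQ\dot x+t^2\|\dot v\|^2\big)dt-\frac{\Delta x^TQ\Delta x+t_1t_2\|\Delta v\|^2}{|J|},$$
which equals $\Phi(J)$ by (8) and (9). Subdividing an interval cannot increase the sum of the minima. The choice $\xi=0$, $\zeta=0$ gives $\Phi_0\le2n$.

With the minimizing $\zeta$, write $\dot v=\zeta/t^2+(\dot v-\zeta/t^2)$. The Cauchy–Schwarz inequality, (6) and $\varphi(r)\ge r^4/12$ give
$$\int_J\|\dot v\|_4\,dt\le\|\Delta v\|_4+\big(|J|\Phi(J)\big)^{1/2}\le C\big(1+|J|\Phi(J)\big).$$
The integrand of (2) is at most $C(n^{1/4}+\|\dot v\|_4)$. Summing over $\mathcal D_k$ proves (7). ∎

The bound $\Phi_k\le2n$ in (7) yields the classical order $\sqrt n$. To improve it, we show that $\Phi_k$ decays geometrically. Along the path put
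$$p=x-s+w=(I-Q)x-c,\qquad \hat p=(p,\ d-p),\qquad \psi=\tanh v=\frac{\hat x-\hat s}{\hat x+\hat s},$$
and define
$$b_j(J)=(\Delta_J\hat p_j)^2\,|\Delta_J\psi_j|,\qquad j=1,\dots,2n.$$
The number $\psi_j\in(-1,1)$ indicates whether the $j$th bound looks active. Thus $b_j$ measures the motion of a variable while its status is changing.

**Lemma 3.4.** *Let $J',J''$ be the halves of $J$, let $\delta_j=\Delta_{J''}\hat p_j-\Delta_{J'}\hat p_j$, and let $0<\eta\le1$. Then*
$$\varphi(\Delta_Jv_j)\le C\big(b_j(J)+|J|(\Delta_J\hat p_j)^2+|J|^4\big), \tag{10}$$
$$b_j(J')+b_j(J'')\le\frac{1+\eta}4\,b_j(J)+3|J|(\Delta_J\hat p_j)^2+\frac4\eta\,\delta_j^2. \tag{11}$$

*Proof.* Since $d-p=z-w+s$, lower and upper bounds play symmetric roles. We take $j\le n$ and drop the index. The scalar equation
$$x-\frac{t^2}x+\frac{t^2}{d-x}=p \tag{12}$$
determines $x\in(0,d)$ from $(p,t)$. Put $V(p,t)=\ln(x/t)$, so that $v(t)=V(p(t),t)$. The left side of (12) is $2t\sinh V$ plus an increasing function of $x$. Hence $V$ is increasing in $p$, and
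$$|p-p'|\ge2\,|\sinh V(p,t)-\sinh V(p',t)|. \tag{13}$$
With $s=t^2/x$ and $w=t^2/(d-x)$, differentiation at fixed $p$ gives
$$t\,\frac{\partial\ln x}{\partial t}=\frac{2(s-w)}{x+s+w^2/s}.$$
Since $|s-w|\le s+w^2/s$, it follows that
$$|\partial V/\partial t|\le3. \tag{14}$$

For (10), write the two numbers $V(p(t_1),t_1)$ and $V(p(t_2),t_1)$ as $m\pm r$ with $r\ge0$. By (13), $|\Delta_Jp|\ge4\sinh r\cosh m$. By (14),
$$|\Delta_J\psi|+3|J|\ge\tanh(m+r)-\tanh(m-r)=\frac{\sinh2r}{\cosh^2m+\sinh^2r}\ge\frac{2\tanh r}{\cosh^2m}.$$
As $r\ge\tanh r$, we obtain
$$\varphi(2r)=4(\sinh^2r-r^2)\le4\sinh^2r\,\tanh^2r\le(\Delta_Jp)^2\big(|\Delta_J\psi|+3|J|\big).$$
Moreover $|\Delta_Jv|\le2r+3|J|$ by (14). The function $\varphi(y)$ is comparable to $y^4$ on bounded sets and to $\exp(y)$ for $y\ge1$. Therefore $\varphi(\Delta_Jv)\le C(\varphi(2r)+|J|^4)$, which proves (10).

For (11), note that
$$\max\{(\Delta_{J'}p)^2,(\Delta_{J''}p)^2\}=\tfrac14(|\Delta_Jp|+|\delta|)^2\le\tfrac{1+\eta}4(\Delta_Jp)^2+\tfrac{1+1/\eta}4\delta^2, \tag{15}$$
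and that $S=|\Delta_{J'}\psi|+|\Delta_{J''}\psi|$ is at most $4$. If the two increments of $p$ have opposite signs, then $|\Delta_Jp|\le|\delta|$, and the left side of (11) is at most $4\delta^2$.

Otherwise let $t_m$ be the midpoint of $J$. The numbers $\tanh V(p(t),t_m)$, for $t=t_1,t_m,t_2$, form a monotone sequence. The middle one is $\psi(t_m)$, and by (14) the other two are within $3|J|/2$ of $\psi(t_1)$ and $\psi(t_2)$. Hence $S\le|\Delta_J\psi|+6|J|$. Multiply (15) by $S$, using this bound in the first term and $S\le4$ in the second. This gives (11). ∎

**Lemma 3.5.** *There are absolute constants $a_0\in(0,1]$ and $C_0\ge1$ such that, for all $k\ge0$,*
$$\Phi_k\le Cn2^{-\sigma k},\qquad\text{where }\ \sigma=\max\{a_0/K,\ 1-C_0(K-1)\}.$$

*Proof.* Let $\rho=(K-1)^2/K\le K$. Each eigenvalue $\lambda$ of $Q$ satisfies $(1-\lambda)^2\le\rho\lambda$, so
$$\|(I-Q)\xi\|^2\le\rho\,\xi^TQ\xi\qquad(\xi\in R^n). \tag{16}$$
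This is the only use of the condition number. Define
$$B_k=2^k\sum_{J\in\mathcal D_k}\sum_jb_j(J),\qquad P_k=2^k\sum_{J\in\mathcal D_k}\|\Delta_J\hat p\|^2,$$
$$E_k=\sum_{J\in\mathcal D_k}\int_J\Big\|\dot{\hat p}-\frac{\Delta_J\hat p}{|J|}\Big\|^2dt=\int_1^2\|\dot{\hat p}\|^2dt-P_k .$$
From (16), (8) and (6) we have
$$P_k+E_k\le4\rho n,\qquad B_0\le8\rho n,\qquad E_k\le2\rho\,\Phi_k. \tag{17}$$
The parallelogram law gives $2^k\sum_{J\in\mathcal D_k}\sum_j\delta_j^2=P_{k+1}-P_k=E_k-E_{k+1}$. Summing (10) and (11) over $j$ and $J\in\mathcal D_k$, we therefore obtain, with an absolute constant $C_1$,
$$\Phi_k\le C_1G_k,\qquad\text{where }\ G_k=B_k+Kn2^{-k}, \tag{18}$$
$$B_{k+1}\le\frac{1+\eta}2B_k+\frac8\eta(E_k-E_{k+1})+24\rho n2^{-k}. \tag{19}$$

First take $\eta=1/2$, and put $H_k=B_k+16E_k+50Kn2^{-k}$. Then (19) implies
$$H_{k+1}\le H_k-\tfrac14G_k. \tag{20}$$
By (17) and (18), $H_0\le CKn$ and $H_k\le C_2KG_k$, where $C_2=50+32C_1$. Hence
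$$H_k\le CKn\exp\Big(-\frac{k}{4C_2K}\Big).$$
To remove the factor $K$, let $l=\lceil K\rceil$. For $k\ge l$, the monotonicity of $\Phi_k$, (18) and (20) give
$$l\,\Phi_k\le C_1\sum_{i=k-l}^{k-1}G_i\le4C_1H_{k-l}.$$
Thus $\Phi_k\le Cn\exp(-k/(4C_2K))$. For $k<l$ the same bound follows from $\Phi_k\le2n$. This proves the estimate with exponent $a_0/K$, where $a_0=1/(4C_2)$.

The second exponent matters only for $K<2$. If $K=1$, then $p$ is constant, $B_k=0$, and (18) suffices. If $1<K<2$, take $\eta=K-1$, so that $\rho\le\eta^2$. By (17) and (18),
$$\frac8\eta E_k\le16C_1\eta\,(B_k+2n2^{-k}).$$
Substituting in (19) and dropping $E_{k+1}\ge0$, we get, with an absolute constant $C_3\ge1$,
$$2^{k+1}B_{k+1}+n\le(1+C_3\eta)(2^kB_k+n).$$
By (17) and (18), $\Phi_k\le Cn2^{-k}(1+C_3\eta)^k$. We may take $C_0=2C_3$. ∎

The upper bound now follows.

**Theorem 3.1.** *There are absolute constants $a,C>0$ with the following property. Let (QP) be $\kappa$-conditioned, and put*
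$$\beta=\min\Big\{\frac12-\frac a{\sqrt\kappa},\ \ \frac13+C(\kappa-1)\Big\}.$$

(i) *On every interval $[t_0,2t_0]$, the length $\Lambda$ and the number of crossings of any variable are at most $Cn^\beta$.*

(ii) *From any point of $N(1/4)$, and for any $\varepsilon\in(0,1)$, the algorithm reaches $\mu\le\varepsilon\mu^0$ within $Cn^\beta\ln(2/\varepsilon)$ iterations.*

*Proof.* In (7), choose the least $k$ with $2^k\ge n^{1/(2+\sigma)}$. Lemma 3.5 gives $\Lambda\le Cn^{1/(2+\sigma)}$. Since $0<\sigma\le1$, we have $1/(2+\sigma)\le1/2-\sigma/6$. This is at most $\beta$ for $a=a_0/6$ and $C\ge C_0$. Each crossing changes $\ln x_i$ by at least $\ln3$, so (i) follows.

The corrector decreases $\mu$, so the intervals traversed by different predictor steps do not overlap. Until the target is reached, all but the last of them lie in $[\sqrt{\varepsilon\mu^0},\sqrt{\mu^0}\,]$. By (i), this interval has $\Lambda\le Cn^\beta\ln(2/\varepsilon)$. Lemma 3.2 now gives (ii). ∎

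## 4. Lower Bounds

An interval $[t_1,t_3]\subset[1,2]$ is called a *dip* if there are $t_2\in(t_1,t_3)$ and a sum $\ell(x)$ of some coordinates of $x$ such that
$$2\,\ell(x(t_2))<\min\{\ell(x(t_1)),\ \ell(x(t_3))\}.$$

**Lemma 4.1.** *Suppose that the central path has $r$ dips with disjoint interiors. Then every polygonal curve in $N(1/2)$ leading from $\mu\ge4$ to $\mu\le1$ has at least $r+1$ segments. In particular, the algorithm needs at least $(r+1)/2$ iterations to do this.*

*Proof.* For a given dip, consider the first points of the curve at which $\sqrt\mu$ equals $t_3$, $t_2$ and $t_1$. They occur in this order. At each of them, (3) gives $\frac34x(t)\le x\le\frac32x(t)$. So $\ell$ is strictly smaller at the middle point than at the other two, and the curve has a vertex strictly between the outer points. Different dips give different vertices. The last assertion follows from Lemma 3.1. ∎

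For the examples, fix $\kappa>1$ and put
$$\gamma=\frac{K-1}{K+1},\qquad \beta_-=\frac1{2\log_2(2/\gamma)}<\frac12 .$$
Given a symmetric matrix $M$ with $\|M\|\le\gamma$ and a vector $h$, set
$$Q=(I+M)^{-1}(I-M),\qquad c=-(I+M)^{-1}h.$$
The eigenvalues of $Q$ lie in $[1/K,K]$. In the variables $p=x-s+w$ and $q=x+s-w$, the central path is described by
$$p=Mq+h,\qquad q_i=f_{d_i}(p_i,t). \tag{21}$$
Here $f_d(p,t)=2x-p$, with $x$ determined by (12). Since $0<\partial x/\partial p<1$, the function $f_d$ is 1-Lipschitz in $p$. Thus the solution $p$ of (21) is the fixed point of a contraction with factor $\gamma$.

As $d\to\infty$, the function $f_d$ converges pointwise to
$$f_\infty(p,t)=\sqrt{p^2+4t^2}.$$
The contraction factor is uniform, so the fixed points converge for each $t$. We may therefore build examples with some $d_i=\infty$. Finitely many strict inequalities at finitely many values of $t$ remain valid when these bounds are made finite and sufficiently large.

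Both examples use $W=\lceil n/2\rceil$ *driving* variables and some pairs of variables indexed by $i+$ and $i-$, all with infinite upper bound. With $e_j$ denoting unit vectors, define the orthonormal vectors
$$o_0=\frac1{\sqrt W}\sum_{j\text{ driving}}e_j,\qquad u_i=\frac{e_{i+}-e_{i-}}{\sqrt2},\qquad o_i=\frac{e_{i+}+e_{i-}}{\sqrt2}.$$
Because $f_\infty$ is even, $p=\sum_iy_iu_i$ implies
$$o_0^Tq=2t\sqrt W,\qquad u_i^Tq=0,\qquad o_i^Tq=\sqrt{y_i^2+8t^2}. \tag{22}$$
So a pair returns a smoothed absolute value along $o_i$ and nothing along $u_i$. This lets us connect pairs in series, although $M$ is symmetric. Unused variables get zero rows in $M$ and $h$ and will be ignored.

**Lemma 4.2.** *If $n^{\beta_-}\ge120$, there is a $\kappa$-conditioned (QP) in which one variable makes $2^k>n^{\beta_-}/120$ crossings on $[1,2]$, for some $k\ge1$. Its central path has $2^{k-1}$ dips with disjoint interiors.*

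*Proof.* Let $k$ be the largest integer with $(2/\gamma)^k\le\gamma\sqrt W/30$. Then $(2/\gamma)^{k+2}>\sqrt n/30$. Raising this to the power $2\beta_-$ gives $2^{k+2}>n^{\beta_-}/30$. In particular $k\ge1$, and $W\ge900\cdot4^k$ ensures $W+2k+1\le n$. Define
$$A_1=\gamma\sqrt W,\quad\lambda_0=3\sqrt W,\qquad A_{i+1}=\frac\gamma2(A_i-6),\quad\lambda_i=\frac{A_i+6}2\quad(1\le i\le k).$$
Since $A_{i+1}+6\ge\frac\gamma2(A_i+6)$, we have $A_i>24$ for all $i\le k+1$.

Take $k$ pairs and one further variable $x_*$ with upper bound $1$. Put $u_{k+1}=e_*$ and
$$M=\gamma\sum_{i=0}^k\big(u_{i+1}o_i^T+o_iu_{i+1}^T\big),\qquad h=-\gamma\sum_{i=0}^k\lambda_iu_{i+1}+\tfrac12e_*-\tfrac\gamma2o_k .$$
Then $\|M\|=\gamma$. The equation $p=Mq+h$ says that $p$ lies in the span of the $u_i$ and $o_i$, and that
$$u_{i+1}^Tp=\gamma(o_i^Tq-\lambda_i),\qquad o_i^Tp=\gamma\,u_{i+1}^Tq\qquad(0\le i<k), \tag{23}$$
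$$o_k^Tp=\gamma(q_*-\tfrac12),\qquad p_*-\tfrac12=\gamma(o_k^Tq-\lambda_k). \tag{24}$$

First delete $x_*$ and replace (24) by $o_k^Tp=0$. By (22), this truncated system has the solution $p^0=\sum_{i\le k}y_iu_i$, $q^0=f_\infty(p^0,t)$, where
$$y_1=\gamma\sqrt W\,(2t-3),\qquad y_{i+1}=\gamma\Big(\sqrt{y_i^2+8t^2}-\lambda_i\Big)\quad(1\le i\le k).$$
We claim that $y_i$ alternates between values $\ge A_i$ and values $\le-A_i$ at $2^{i-1}+1$ points of $[1,2]$. For $i=1$ take the endpoints. If the claim holds for $i$, then $y_{i+1}\ge A_{i+1}$ at all of these points. Between two consecutive points $y_i$ has a zero, and there $y_{i+1}\le-A_{i+1}$ because $\sqrt8\,t<6$. This proves the claim. For $y_{k+1}$ we obtain $2^k+1$ points, with positive values at the first and the last.

Now let $(p,q)$ solve the full system. Let $\delta p$ and $\delta q$ be the differences from $p^0$ and $q^0$ in the coordinates other than $*$. The Lipschitz property, (23) and (24) give
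$$\begin{aligned}\|\delta q\|^2\le\|\delta p\|^2&=\gamma^2\sum_{i=0}^{k-1}\big((o_i^T\delta q)^2+(u_{i+1}^T\delta q)^2\big)+\gamma^2(q_*-\tfrac12)^2\\&\le\|\delta q\|^2-(o_k^T\delta q)^2+(q_*-\tfrac12)^2 .\end{aligned}$$
Put $Y=p_*-\frac12$. Since $f_1(\frac12,t)=\frac12$, we conclude that $|o_k^T\delta q|\le|q_*-\frac12|\le|Y|$. By (24), $|Y-y_{k+1}|\le|Y|$, that is, $2Yy_{k+1}\ge y_{k+1}^2$. So at each of the $2^k+1$ points, $Y$ has the sign of $y_{k+1}$ and $|Y|>12$.

By (12), $Y$ is an increasing function of $x_*$, and $|Y|<11$ when $1/4\le x_*\le3/4$ and $t\le2$. Hence $x_*$ is alternately above $3/4$ and below $1/4$, beginning and ending above $3/4$. This gives $2^k$ crossings, and $2^{k-1}$ dips with $\ell(x)=x_*$. ∎

**Lemma 4.3.** *There is a $\kappa$-conditioned (QP) whose central path has $r=\lfloor(\gamma^2n/256)^{1/3}\rfloor$ dips with disjoint interiors.*

*Proof.* We may assume $r\ge1$, and then $W+2r\le n$. Take $r$ pairs, and put
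$$t_i=1+\frac{i-1/2}r,\qquad u=\frac1{\sqrt r}\sum_{i=1}^ru_i,$$
$$M=\gamma(uo_0^T+o_0u^T),\qquad h=-2\gamma\sqrt{W/r}\,\sum_{i=1}^rt_iu_i .$$
By (22), the solution of (21) is $p=\sum_iy_iu_i$ with $y_i=2\gamma\sqrt{W/r}\,(t-t_i)$. Since $x=(p+q)/2$,
$$x_{i+}+x_{i-}=\sqrt{y_i^2/2+4t^2}.$$
This is at most $4$ at $t=t_i$. At $t=t_i\pm1/(2r)$ it exceeds $8$, because there $y_i^2/2=\gamma^2W/(2r^3)\ge64$. ∎

Combining the two sections gives the main result.

**Theorem 4.1.** *Let $T(n,\kappa)$ be the largest number of iterations that the algorithm needs to reach $\mu\le\mu^0/4$, over all $\kappa$-conditioned problems (QP) in $n$ variables and all starting points in $N(1/4)$. There are absolute constants $a,C>0$ such that, for all $n\ge1$ and $\kappa>1$,*

(i) $\quad C^{-1}\,n^{1/2-3/(2\sqrt\kappa)}\le T(n,\kappa)\le C\,n^{1/2-a/\sqrt\kappa};$

(ii) $\quad C^{-1}\Big(\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2/3}n^{1/3}\le T(n,\kappa)\le C\,n^{1/3+C(\kappa-1)}.$

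*In particular, $T(n,\kappa_n)=\Theta(\sqrt n)$ if and only if $\kappa_n=\Omega(\log^2n)$. The lower bounds also hold for the number of steps of any method that moves along segments contained in $N(1/2)$.*

*Proof.* The upper bounds are Theorem 3.1. For the lower bounds, start at the central point with $\mu^0=4$. Lemmas 4.1 and 4.3 give (ii).

Lemmas 4.1 and 4.2 give $T(n,\kappa)\ge n^{\beta_-}/480$, a bound that is trivial when $n^{\beta_-}<120$. The function $K\ln\frac{K+1}{K-1}$ is decreasing, as its series in $1/K$ shows. So for $K\ge3$ we have $\log_2(1/\gamma)\le3/K$, and
$$\beta_-\ge\frac12-\frac12\log_2(1/\gamma)\ge\frac12-\frac3{2K}.$$
For $K<3$ the last expression is negative, so it is again a lower bound for $\beta_-$. This proves (i). By (i), $T(n,\kappa_n)/\sqrt n$ stays bounded away from zero exactly when $(\ln n)/\sqrt{\kappa_n}$ stays bounded. ∎

## 5. Final Remarks

The formulation in [1] also allows constraints $Ax=b$. With them, no bound on the condition number of $Q$ can lower the exponent. Indeed, take the example of Lemma 4.2 with $\kappa=\ln^2n$, $n$ large and all bounds finite, and write $Q=\epsilon I+B^TB$ with $\epsilon>0$. Introduce variables $x'=Bx+Re$ with $0\le x'\le2Re$, and minimize
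$$c^Tx+\tfrac\epsilon2\|x\|^2+\tfrac12\|x'-Re\|^2 .$$
The Hessian is now diagonal, so its scaled condition number is $1$. Up to a constant, the new barrier terms are $-\mu\sum_i\ln(1-(Bx)_i^2/R^2)$, and they tend to zero uniformly as $R\to\infty$. The dips therefore persist for large $R$. Lemmas 3.1 and 4.1 remain valid, since (1) does, and $\Omega(\sqrt n)$ iterations are needed.

For $\kappa=1$ and no equality constraints, $p$ is constant after scaling. Then (14) and Lemma 3.2 give $T(n,1)=O(n^{1/4})$. By Theorem 4.1(ii), the worst-case exponent jumps at $\kappa=1$.

The lower bounds concern one reduction of the gap by a constant factor. We do not claim that the factor $\ln(2/\varepsilon)$ in Theorem 3.1 is attained. Theorem 4.1 determines the distance of the exponent from $1/2$ up to a constant factor, and its exact value for a given $\kappa>1$ remains open.
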